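# Critical dimensions for Nash equilibria in the bi-objective control of semilinear elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player tracking problems for $-\Delta u+\phi(u)=f_11_{\omega_1}+f_21_{\omega_2}$, where $\phi\in C^2$ is nondecreasing and $\phi',\phi''$ are bounded. For $L^2$ targets and sufficiently expensive controls, a unique Nash equilibrium is known to exist in dimension $N\le8$. We ask whether the dimension really matters. For $L^p$ targets, $2\le p<\infty$, we prove existence and uniqueness with expensive controls if $N\le6p$. The bound becomes $N\le8p$ when the closure of each player's observation region avoids the boundary of that player's control region, and it disappears when the two regions have disjoint closures. Both bounds are sharp for every non-affine $\phi$. Above them, under explicit contact conditions and for a suitable second target, a Baire-generic first target admits no Nash equilibrium along a sequence of control costs tending to infinity. For $L^2$ targets, the critical dimensions are 12 and 16.

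## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with $C^\infty$ boundary. Let $\omega_1,\omega_2,\mathcal O_1,\mathcal O_2$ be nonempty open subsets, with $\omega_1\cap\omega_2=\emptyset$. Two players choose controls $f_i\in L^2(\omega_i)$, and the state solves
$$-\Delta u+\phi(u)=f_11_{\omega_1}+f_21_{\omega_2}\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
We always assume that
$$\phi\in C^2(\mathbb R),\qquad 0\le\phi'\le M,\qquad|\phi''|\le M. \tag{1.2}$$
Given targets $d_i$ and a weight $\lambda>0$, the costs are
$$J_i(f_1,f_2)=\frac\lambda2\int_{\mathcal O_i}|u-d_i|^2+\frac12\int_{\omega_i}|f_i|^2. \tag{1.3}$$
A *Nash equilibrium* is a pair in which each $f_i$ is a global minimizer of $J_i$, the other control being fixed. A *quasi-equilibrium* is a solution to the associated first order conditions.

Fernández-Cara and Marín-Gayte [6, Theorems 3.2 and 3.3] consider this problem with $L^2$ targets; our $\lambda$ is their $a/\mu$. For small $\lambda$ and $N\le8$, they find that the two notions coincide and that there is exactly one equilibrium. The bound on $N$ comes from a Sobolev embedding and looks like an artifact of the method. This suggests a question:

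> *For given targets, does a Nash equilibrium always exist once the controls are expensive enough, or is there a critical dimension?*

We will see that there are two critical dimensions, and that the geometry selects between them. For $L^2$ targets and any non-affine $\phi$ satisfying (1.2), Theorems 3.1 and 4.1 give the following.

| Geometry | Every pair of targets has an equilibrium for all small $\lambda$ |
|---|---|
| $\mathcal O_1=\mathcal O_2=\Omega$, and $\omega_1$ is a ball with $\overline\omega_1\subset\Omega\setminus\overline\omega_2$ | if and only if $N\le12$ |
| $\overline{\mathcal O}_i\subset\omega_i$ for $i=1,2$ | if and only if $N\le16$ |
| $\overline{\mathcal O}_i\cap\overline\omega_i=\emptyset$ for $i=1,2$ | for every $N$ |

For $L^p$ targets, $2\le p<\infty$, the numbers 12 and 16 become $6p$ and $8p$. In the first geometry, the failure above the critical dimension occurs for a Baire-generic pair of targets.

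Let us explain the scaling behind these numbers. A variation of the state with unit amplitude and width $r$ costs about $r^{N-4}$. The nonlinearity competes with this cost when the adjoint state has size $r^{-4}$. Just outside $\omega_1$, such an adjoint state is produced by a target of size $r^{-6}$, whose $L^p$ norm is $r^{N/p-6}$. Inside $\omega_1$, the adjoint state is also the control. It then oscillates on the scale $r^2$ if the state is to remain bounded, and the target has norm $r^{N/p-8}$. The second threshold cannot be reached by Hölder's inequality alone. We use a cancellation which comes from the boundedness of $\phi'$.

Sufficient restrictions on the dimension also appear in the Stackelberg–Nash control of semilinear parabolic equations, in the work of Araruna, Fernández-Cara and Santos [2]. The idea that a small adjoint state turns a stationary point into a global minimizer is developed by Ahmad Ali, Deckelnick and Hinze [1]. Variational (first order) Nash equilibria for semilinear elliptic equations are studied in [10]. For one player, Pighin [9] and Christof and Hafemeyer [3] show that nonlinearity can produce several global minimizers for suitable data. To our knowledge, no restriction on the dimension has previously been shown to be necessary in results of this kind.

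Section 2 contains the preliminaries. In Section 3, we prove existence and uniqueness up to and including the critical dimensions. Section 4 is concerned with nonexistence above them. We close with some comments and open questions in Section 5.

## 2. Nash equilibria and quasi-equilibria

We fix $p\in[2,\infty)$ and set
$$X=L^2(\omega_1)\times L^2(\omega_2),\qquad Y=L^p(\mathcal O_1)\times L^p(\mathcal O_2).$$
The $L^2$ norm is denoted by $\|\cdot\|$, and $C$ is a generic constant. We write $\bar u\in C^2(\overline\Omega)$ for the state associated with $f=0$.

For measurable $b$ with $0\le b\le M$, let $G_b=(-\Delta+b)^{-1}$ with Dirichlet conditions. This operator is self-adjoint and $|G_bh|\le G_0|h|$. Uniformly in $b$, it is bounded on $L^1$, on $L^\infty$, and from $L^s$ to $W^{2,s}$ for $1<s<\infty$; see [8] for the elliptic theory used below. Moreover,
$$|G_bh(x)|\le C_\varepsilon\|h\|_{L^1}\quad\text{if }h=0\text{ in }B(x,\varepsilon)\cap\Omega. \tag{2.1}$$
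The states $u^0,u^1$ associated with two control pairs $f^0,f^1$ satisfy
$$u^1-u^0=G_b\Big(\sum_j(f_j^1-f_j^0)1_{\omega_j}\Big),\qquad b=\int_0^1\phi'\big((1-t)u^0+tu^1\big)\,dt. \tag{2.2}$$

We normalize the adjoint states as
$$q_i=\lambda\,G_{\phi'(u)}\big((d_i-u)1_{\mathcal O_i}\big).$$
By (2.2) and dominated convergence, the Gâteaux derivatives of the costs are
$$\frac{\partial J_i}{\partial f_i}=f_i-q_i|_{\omega_i},\qquad\frac{\partial J_i}{\partial f_j}=-q_i|_{\omega_j}\quad(j\ne i). \tag{2.3}$$
Thus $f$ is a quasi-equilibrium if and only if $f_i=q_i|_{\omega_i}$ for $i=1,2$. Every Nash equilibrium is a quasi-equilibrium.

**Lemma 2.1.** *There exists $\lambda_0>0$ such that the following holds for $\lambda\le\lambda_0$ and $d\in Y$.*

1. *There is at least one quasi-equilibrium. If $d$ is bounded, so are the state and the adjoint states of every quasi-equilibrium.*
2. *If each $f_j$ either equals $q_j|_{\omega_j}$ or has $L^p$ norm at most 1, then $\|q_i\|_{W^{2,p}}\le C\lambda(1+\|d\|_Y)$ for $i=1,2$.*
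3. *If $d^n\to d$ in $Y$ and $f^n$ is a Nash equilibrium for $d^n$, then a subsequence of $f^n$ converges in $X$ to a Nash equilibrium for $d$.*

*Proof.* The map $f\mapsto(q_1|_{\omega_1},q_2|_{\omega_2})$ is continuous and compact in $X$, and $\|q_i\|\le C\lambda(1+\|d\|+\|f\|)$. For small $\lambda$ it preserves a ball, so Schauder's Theorem applies.

In the situation of part 2, if $u\in L^s$ with $2\le s\le p$, then $q_i\in L^s$ and $u\in W^{2,s}$. Iterating gives $u\in L^p$. For a quasi-equilibrium with bounded $d$, the same iteration gives boundedness. Now
$$\|q_i\|_{W^{2,p}}\le C\lambda(1+\|d\|_Y+\|f_1\|_{L^p}+\|f_2\|_{L^p}),$$
and part 2 follows by absorption. Part 3 follows from this bound, Rellich's Theorem and the continuity of $J_i$ in $(f,d)$. ∎

## 3. Existence and uniqueness up to the critical dimensions

**Theorem 3.1.** *Assume that, for each $i=1,2$, one of the following conditions holds:*

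- (a) $N\le6p$;
- (b) $N\le8p$ *and* $\overline{\mathcal O}_i\cap\partial\omega_i=\emptyset$;
- (c) $\overline{\mathcal O}_i\cap\overline\omega_i=\emptyset$.

*Then, for every $R>0$, there exists $\eta>0$ such that, if $\|d\|_Y\le R$ and $\lambda\le\eta$, there is exactly one quasi-equilibrium and it is a Nash equilibrium.*

Case (b) needs some auxiliary results.

### 3.1. A cancellation inequality

The first estimate below is in the spirit of van der Corput's second derivative test. The second is a weighted form of the bound on the variation of a square root due to Colombini, Jannelli and Spagnolo [4] and Tarama [11]; see also [7]. We prove the versions that we need.

**Lemma 3.2.** *Let $h$ be a real polynomial of one variable and set $w=\operatorname{sgn}(h)|h|^{1/2}$. Let $u\in C^2(\mathbb R)$, $0\le\vartheta\in C^1_c(\mathbb R)$ and $0<\sigma\in C^1(\mathbb R)$. Then, with an absolute constant $C$,*
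$$\Big|\int\phi''(u)h\vartheta\Big|\le CM\int\big(|w'|\vartheta+|w||\vartheta'|+|u''-h|\vartheta\big), \tag{3.1}$$
$$\int|w'|\vartheta\le C\int\Big[\Big(\sigma+\frac{|h''|}\sigma\Big)\vartheta+|w|\Big(|\vartheta'|+\frac{|\sigma'|}\sigma\vartheta\Big)\Big]. \tag{3.2}$$

*Proof.* We may assume that $h\not\equiv0$, and we compute away from the finitely many zeros of $h$. The products differentiated below tend to zero at these points and have locally integrable derivatives. We can therefore integrate by parts.

Set $y=u'/|w|$ and $e=(u''-h)\operatorname{sgn}w$. Then $wy'=|h|+e-yw'$. For a $C^1$ function $A$, this gives
$$\big(wA(y)\big)'=w'\big(A(y)-yA'(y)\big)+(|h|+e)A'(y). \tag{3.3}$$
Let $I$ be the integral on the right of (3.1). Taking $A=\arctan$ and testing with $\vartheta$, we find
$$\int\frac{|h|\vartheta}{1+y^2}\le CI. \tag{3.4}$$
Next take $A(y)=y/(1+y^2)$, for which $|A'|\le(1+y^2)^{-1}$. Then
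$$\int\phi''(u)h\frac{y^2}{1+y^2}\vartheta=\int\big(\phi'(u)\big)'wA(y)\vartheta=-\int\phi'(u)\big(wA(y)\vartheta\big)'.$$
By (3.3) and (3.4), the last integral is at most $CMI$ in absolute value. Together with (3.4), this proves (3.1).

For (3.2), set $\xi=w'/\sigma$ and $B(\xi)=\arctan\xi-\xi/(1+\xi^2)$. Since $ww''=\frac12h''\operatorname{sgn}w-(w')^2$, we have
$$(w\arctan\xi)'=w'B(\xi)+\frac{h''\operatorname{sgn}w}{2\sigma(1+\xi^2)}-\frac{w\sigma'}\sigma\,\frac\xi{1+\xi^2}.$$
The function $B$ is odd and increasing, so $w'B(\xi)\ge B(1)(|w'|-\sigma)$. Testing with $\vartheta$ gives (3.2). ∎

When $N\le8p$, we have the embeddings
$$W^{2,p}\hookrightarrow L^{4p/3},\quad W^{2,4p/3}\hookrightarrow L^{2p},\quad H^2\hookrightarrow L^{4p/(2p-1)},\quad H^1\hookrightarrow L^{8p/(4p-1)}. \tag{3.5}$$

**Proposition 3.3.** *Assume that $N\le8p$ and let $D\Subset\Omega$ be open. Let $U\in W^{4,p}(\Omega)$ and $v\in W^{2,2p}(D)$, and let $\zeta\in H^2\cap L^{2p}$ have compact support in $D$. Then*
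$$\Big|\int\phi''(U+v)\,\Delta U\,\zeta^2\Big|\le C\Big(\|U\|_{W^{4,p}}^{1/2}\|\zeta\|_{H^2}^2+\int|\nabla^2v|\,\zeta^2\Big).$$

*Proof.* By (3.5), all the integrals converge absolutely and depend continuously on $U,v,\zeta$ in these spaces. We may thus assume that $U$ is a nonzero polynomial, that $v$ and $\zeta$ are smooth, and that $\|\zeta\|_{H^2}=1$.

Let $\gamma=2/(2p-1)$ and $\delta=\|U\|_{W^{4,p}}^{1/2}$. On each line parallel to the $x_j$-axis, apply Lemma 3.2 with
$$u=U+v,\qquad h=\partial_j^2U,\qquad\vartheta=\zeta^2,\qquad\sigma=\delta(\zeta^2+\varepsilon)^{\gamma/2}.$$
Note that $\vartheta|\sigma'|/\sigma\le\gamma|\zeta\zeta'|$. Integrating over the lines and letting $\varepsilon\to0$, we obtain
$$\Big|\int\phi''(U+v)\,\partial_j^2U\,\zeta^2\Big|\le C\int\Big(\delta|\zeta|^{2+\gamma}+\frac{|\partial_j^4U|}\delta|\zeta|^{2-\gamma}+|\partial_j^2U|^{1/2}|\zeta||\partial_j\zeta|+|\partial_j^2v|\zeta^2\Big).$$
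The exponents satisfy
$$2+\gamma=(2-\gamma)\frac p{p-1}=\frac{4p}{2p-1},\qquad\frac3{8p}+\frac{2p-1}{4p}+\frac{4p-1}{8p}=1.$$
By Hölder's inequality and (3.5), each of the first three terms is at most $C\delta$. It remains to sum over $j$. ∎

The term $v$ is included because a nonlinear $\phi$ does not act on $W^{2,p}$ in high dimensions [5]. Consequently, we cannot expect the state itself to belong to $W^{4,p}$.

### 3.2. Proof of Theorem 3.1

Let $f^0$ be a quasi-equilibrium. Let $f^1$ be either another quasi-equilibrium, or the pair obtained by replacing one component of $f^0$ with a global minimizer of that player's cost. Such a minimizer exists by the direct method. It suffices to prove that $f^1=f^0$ for small $\lambda$.

By Lemma 2.1, the four adjoint states satisfy $\|q_j^k\|_{W^{2,p}}\le C\lambda$, and each $f_j^k$ is a restriction of one of them. Set $g_j=f_j^1-f_j^0$, and let $u^t$, $q_j^t$ be the linear interpolations of the states and adjoint states. With $b$ as in (2.2),
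$$z:=u^1-u^0=z_1+z_2,\qquad z_j=G_b(g_j1_{\omega_j}),\qquad\|z_j\|_{H^2}\le C\|g_j\|.$$

If $g_i\ne0$, then $f_i^k=q_i^k|_{\omega_i}$ for $k=0,1$. Subtracting the adjoint equations gives
$$(-\Delta+b)(q_i^1-q_i^0)=-\lambda z1_{\mathcal O_i}-z\int_0^1\phi''(u^t)q_i^t\,dt.$$
Testing with $z_i$, we get
$$\|g_i\|^2=-\lambda\int_{\mathcal O_i}zz_i-\int_\Omega\int_0^1\phi''(u^t)\,q_i^t\,z\,z_i\,dt\,dx. \tag{3.6}$$
We will show that the last integral converges absolutely and is $o(1)\|g\|^2$ as $\lambda\to0$, uniformly for $\|d\|_Y\le R$. Summing (3.6) over the indices with $g_i\neq0$ then gives $g=0$.

**Case (a).** Here $W^{2,p}\hookrightarrow L^{3p/2}$ and $H^2\hookrightarrow L^{6p/(3p-2)}$. Hölder's inequality gives the bound $C\lambda\|g\|^2$.

**Cases (b) and (c).** In case (b), choose $\chi\in C_c^\infty(\omega_i)$ equal to 1 near the compact set $\overline{\mathcal O}_i\cap\overline\omega_i$. In case (c), take $\chi=0$.

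There exists $\varepsilon_0>0$ such that every point where $\chi\ne1$ is at distance at least $\varepsilon_0$ from $\mathcal O_i$ or from $\omega_i$. By (2.1), $|q_i^t|\le C\lambda$ at points of the first kind, and $|z_i|\le C\|g\|$ at points of the second kind. Hence
$$\int_\Omega|1-\chi^2|\,|q_i^tzz_i|\le C\lambda\|g\|^2.$$
This settles case (c).

In case (b), it remains to estimate $\mathcal B(\chi z,\chi z_i)$, where
$$\mathcal B(\zeta,\tilde\zeta)=\int\phi''(u^t)q_i^t\,\zeta\tilde\zeta.$$
By (2.2) and (3.5), we have $z_j\in L^{2p}$ and $\|u^k-\bar u\|_{L^{2p}}\le C\lambda$. In particular, this integral converges absolutely, with a bound independent of $t$.

Choose an open set $D$ with $\operatorname{supp}\chi\subset D\Subset\omega_i$, and put $U=G_0q_i^t$ and $v=u^t-U$. Then $\|U\|_{W^{4,p}}\le C\lambda$, and
$$\Delta(v-\bar u)=(1-t)\phi(u^0)+t\phi(u^1)-\phi(\bar u)\quad\text{in }\omega_i.$$
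Interior regularity gives $\|v-\bar u\|_{W^{2,2p}(D)}\le C\lambda$. Since $\nabla^2\bar u$ is bounded, Proposition 3.3 and (3.5) yield
$$|\mathcal B(\zeta,\zeta)|\le C\lambda^{1/2}\|\zeta\|_{H^2}^2+C\|\zeta\|^2 \tag{3.7}$$
for all $\zeta\in H^2\cap L^{2p}$ with compact support in $D$.

To remove the last term, let $\zeta$ be supported in $\operatorname{supp}\chi$ and let $\zeta_\varepsilon$ be its mollification at a small scale $\varepsilon$. Write
$$\mathcal B(\zeta,\zeta)=\mathcal B(\zeta-\zeta_\varepsilon,\zeta-\zeta_\varepsilon)+\mathcal B(\zeta_\varepsilon,2\zeta-\zeta_\varepsilon).$$
For the first term, use (3.7) and $\|\zeta-\zeta_\varepsilon\|\le C\varepsilon\|\zeta\|_{H^2}$. For the second, use $\|q_i^t\|\le C\lambda$ and $\|\zeta_\varepsilon\|_{L^\infty}\le C\varepsilon^{-N/2}\|\zeta\|$. This gives
$$|\mathcal B(\zeta,\zeta)|\le C\big(\lambda^{1/2}+\varepsilon^2+\lambda\varepsilon^{-N/2}\big)\|\zeta\|_{H^2}^2.$$
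Taking $\varepsilon=\lambda^{1/N}$ and polarizing, we find $\mathcal B(\chi z,\chi z_i)=o(1)\|g\|^2$. ∎

## 4. Nonexistence above the critical dimensions

**Theorem 4.1.** *Assume that $\phi$ is not affine and that some point $x_0\in\Omega\setminus\overline\omega_2$ satisfies one of the following conditions:*

- (A) *$N>6p$ and $x_0\in\partial\omega_1$. Near $x_0$, the set $\omega_1$ is the region on one side of a $C^1$ hypersurface. Moreover, $\mathcal O_1\setminus\omega_1$ contains $(x_0+\mathcal C)\cap B(x_0,r_0)$ for some nonempty open cone $\mathcal C$ and some $r_0>0$.*
- (B) *$N>8p$ and $x_0\in\mathcal O_1\cap\omega_1$.*

*Let $\{\lambda_n\}$ be any sequence of positive numbers tending to zero.*

1. *Take $d_2=\bar u|_{\mathcal O_2}$. For every $d_1$ in a dense $G_\delta$ subset of $L^p(\mathcal O_1)$, there are infinitely many $n$ such that no Nash equilibrium exists for $\lambda=\lambda_n$.*
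2. *If in addition $x_0\in\mathcal O_2$, the same is true for every pair $(d_1,d_2)$ in a dense $G_\delta$ subset of $Y$.*

The cone condition in (A) is automatic if $x_0\in\mathcal O_1$. In view of Lemma 2.1, the theorem also shows that quasi-equilibria need not be equilibria, however small $\lambda$ is.

The idea of the proof is as follows. A concentrated perturbation of $d_1$ forces the first player's best response to jump as a parameter varies. If equilibria existed for every value of the parameter, two of them would coexist at the jump. The reaction of the second player rules this out.

### 4.1. A model problem in the whole space

We take $x_0=0$ and $c=\bar u(0)$. Note that $N\ge13$. In case (A), let $\Pi$ be the open half-space tangent to $\omega_1$ at 0. In case (B), let $\Pi=\mathcal C=\mathbb R^N$.

Let $\Gamma=(-\Delta)^{-1}$ be the Newtonian potential, and set
$$Tg=\Gamma(g1_\Pi),\qquad K\tau=\Gamma(1_\Pi\Gamma\tau).$$
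By the Hardy–Littlewood–Sobolev inequality and interior regularity, $T$ is compact from $L^2(\Pi)$ to $L^2$ of any ball. If $\tau$ is bounded with compact support, then $K\tau$ is continuous and
$$\int\tau K\tau=\|\Gamma\tau\|_{L^2(\Pi)}^2.$$

Fix a nonzero $\chi\in C_c^\infty(\mathcal C)$ with $0\le\chi\le1$. Choose a sign $\varsigma=\pm1$ such that $\varsigma\phi''$ is positive somewhere, and define
$$F(y,s)=\begin{cases}\varsigma\chi(y)\phi'(s)&\text{in case (A)},\\[1mm]\displaystyle-\frac{\chi(y)}{2\pi}\int_0^{2\pi}\sin\xi\;\phi'\big(s+\chi(y)\sin\xi\big)\,d\xi&\text{in case (B)}.\end{cases}$$
Let $\beta(y)=\sup_s\partial_sF(y,s)$. This function is lower semicontinuous. Since $F$ is bounded, $0\le\beta\le M\chi$.

We claim that $\beta\not\equiv0$. This is clear in case (A). In case (B), integration by parts shows that $F=\partial_s\Phi$, with
$$\Phi(y,s)=-\frac{\chi(y)^2}{2\pi}\int_0^{2\pi}\cos^2\xi\;\phi'\big(s+\chi(y)\sin\xi\big)\,d\xi.$$
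If $\beta\equiv0$, each $\Phi(y,\cdot)$ is concave and bounded, hence constant. Dividing by $\chi(y)^2$ and letting $\chi(y)\to0^+$, we would find that $\phi'$ is constant.

Now define $\alpha_*>0$ by
$$\frac1{\alpha_*}=\max\Big\{\int\beta(Tg)^2:\ \|g\|_{L^2(\Pi)}\le1\Big\}. \tag{4.1}$$
If $g$ changes sign, then $|Tg|<T|g|$ a.e. Hence, for every maximizer $g$, the function $Tg$ has a strict constant sign.

**Lemma 4.2.** *If $\alpha>\alpha_*$ is close enough to $\alpha_*$, the following assertions hold.*

1. *If $g\in L^2(\Pi)$ satisfies $\int\chi\,Tg=0$ and $\|g\|^2\le\alpha\int\beta(Tg)^2$, then $g=0$.*
2. *Let $b$ be measurable, with $-M\chi\le b\le\beta$. If a bounded, compactly supported $\tau$ satisfies $\tau=\alpha bK\tau$ and $\int\tau=0$, then $\tau=0$.*

*Proof.* Suppose that part 1 fails for some $\alpha_n\downarrow\alpha_*$, with $\|g_n\|=1$. A weak limit $g$ of the $g_n$ is then a maximizer in (4.1) with $\int\chi Tg=0$. This is impossible.

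Suppose that part 2 fails for some $\alpha_n\downarrow\alpha_*$, $b_n$ and $\tau_n\neq0$. Then $g_n=(\Gamma\tau_n)|_\Pi$ is nonzero, and we normalize so that $\|g_n\|=1$. Thus $1=\alpha_n\int b_n(Tg_n)^2$. Along a subsequence, $g_n\rightharpoonup g$ weakly and $b_n\rightharpoonup b\le\beta$ weakly-$*$, whence
$$1=\alpha_*\int b(Tg)^2\le\alpha_*\int\beta(Tg)^2\le1.$$
So $g$ is a maximizer and $b=\beta$ a.e. But then $0=\int\tau_n\to\alpha_*\int\beta\,Tg\ne0$. ∎

We fix such an $\alpha$. A continuous function $V$ will be called *stable* if
$$\|g\|^2\ge\alpha\int\partial_sF(y,V(y))\,(Tg)^2\,dy\qquad\forall g\in C_c^\infty(\Pi). \tag{4.2}$$

**Lemma 4.3.** *There exists $\sigma_0\in C_c^\infty(\mathcal C)$ such that $V_0=c+K\sigma_0$ is not stable.*

*Proof.* Since $\alpha>\alpha_*$, some $g\in C_c^\infty(\Pi)$ satisfies $\|g\|^2<\alpha\int\beta(Tg)^2$. As $Tg$ is bounded, it suffices to make $\partial_sF(\cdot,V_0)$ close to $\beta$ in $L^1$.

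In case (A), choose $s_0$ such that $\varsigma\phi''(s_0)$ is close to $\sup\varsigma\phi''$. Take $\sigma_0(y)=AL^{-4}\chi(y/L)$, with $A=(s_0-c)/(K\chi)(0)$. Then $V_0(y)=c+A(K\chi)(y/L)$, which tends to $s_0$ locally uniformly as $L\to\infty$.

In case (B), choose a measurable function $s(y)$ such that $\partial_sF(y,s(y))$ is uniformly close to $\beta(y)$. Approximate it a.e. on $\operatorname{supp}\chi$ by functions $c+W$ with $W\in C_c^\infty(\mathbb R^N)$. The choice $\sigma_0=\Delta^2W$ gives $K\sigma_0=W$, and dominated convergence finishes the proof. ∎

For $t\in\mathbb R$, set $\theta_t=\sigma_0-\alpha F(\cdot,V_0)+t\chi$. These functions are continuous and supported in a fixed compact subset of $\mathcal C$. The model problem is to find a continuous $V$ such that
$$V=c+K\sigma,\qquad\sigma=\theta_t+\alpha F(\cdot,V). \tag{$P_t$}$$
We also introduce $\ell(V)=\int\chi(V-V_0)$.

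**Proposition 4.4.**

1. *There exists $t_0>0$ such that every solution to $(P_{\pm t_0})$ satisfies $\pm\ell(V)>0$.*
2. *For every $t$, every stable solution to $(P_t)$ satisfies $\ell(V)\ne0$.*
3. *Two different solutions to the same problem $(P_t)$ have different values of $\int\sigma$.*

*Proof.* Let $\tau=\sigma-\sigma_0$. Then $K\tau=V-V_0$ and
$$\tau=t\chi+\alpha\big(F(\cdot,V)-F(\cdot,V_0)\big)=t\chi+\alpha bK\tau,\qquad-M\chi\le b\le\beta.$$
Since $F$ is bounded, $\ell(V)=t\int\chi K\chi+O(1)$. This gives part 1.

For $g=(\Gamma\tau)|_\Pi$, we have $\|g\|^2=t\,\ell(V)+\alpha\int b(Tg)^2$. If $\ell(V)=0$, the first part of Lemma 4.2 gives $g=0$. Then $V=V_0$, which is not stable. This proves part 2.

Part 3 follows by applying the second part of Lemma 4.2 to the difference of the two functions $\sigma$. ∎

### 4.2. Concentrated targets

For small $r>0$, we define $w_r$, $\psi_r$ and $\nu>0$ by
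$$\begin{aligned}&\text{(A)}\quad w_r=0,&&\psi_r=-\varsigma\alpha r^{-4}\chi(x/r),&&\nu=N/p-6;\\&\text{(B)}\quad w_r=\chi(x/r)\sin(\sqrt\alpha\,x_1/r^2),&&\psi_r=-\Delta w_r,&&\nu=N/p-8.\end{aligned}$$
Also let $\Theta_{r,t}=r^{-4}\theta_t(x/r)$ for $|t|\le t_0$. All these functions are supported in $\mathcal O_1\cap B(0,Cr)$ and vanish on $\omega_2$. In both cases,
$$-\Delta w_r=\psi_r1_{\omega_1},\quad|w_r|\le1,\quad|\psi_r|+|\Theta_{r,t}|\le Cr^{-4},\quad\|\Delta\psi_r\|_{L^p}+\|\Theta_{r,t}\|_{L^p}\le Cr^\nu.$$

In case (B), $r^4\psi_r(ry)=\alpha\chi(y)\sin(\sqrt\alpha\,y_1/r)+O(r)$. By periodic averaging, and trivially in case (A), if $V_r\to V$ locally uniformly and $V$ is continuous, then
$$-r^4\psi_r(ry)\,\phi^{(j+1)}\big(w_r(ry)+V_r(y)\big)\rightharpoonup\alpha\,\partial_s^jF(y,V(y)),\qquad j=0,1, \tag{4.3}$$
weakly-$*$ in $L^\infty$.

Fix a bounded pair $d=(d_1,d_2)$. For part 1 of the theorem, we take $d_2=\bar u|_{\mathcal O_2}$ and $\kappa=0$. For part 2, $d_2$ is arbitrary and $\kappa=1$. We consider the weight and the targets
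$$\lambda=r^{\nu/2},\qquad d_1^{r,t}=d_1+\frac{\Theta_{r,t}-\Delta\psi_r}\lambda,\qquad d_2^{r,t}=d_2+\frac{\kappa\,\Delta\psi_r}\lambda. \tag{4.4}$$
They satisfy $\|d^{r,t}-d\|_Y\le C\lambda$.

For a Nash equilibrium associated with (4.4), write
$$u=w_r+v,\qquad q_1=\psi_r+P_1,\qquad q_2=-\kappa\psi_r+P_2.$$
These functions are bounded, by Lemma 2.1. The optimality system becomes
$$\begin{cases}-\Delta v+\phi(u)=P_11_{\omega_1}+P_21_{\omega_2},\\-\Delta P_i+\phi'(u)P_i=S_i+\lambda(d_i-u)1_{\mathcal O_i},\end{cases} \tag{4.5}$$
with homogeneous Dirichlet conditions, where
$$S_1=\Theta_{r,t}-\phi'(u)\psi_r,\qquad S_2=\kappa\,\phi'(u)\psi_r.$$

Set $\varepsilon=r^{N-4}$ and $\rho=r+|x|$. For small $r$ and $|t|\le t_0$, we claim that
$$|P_i|\le C(\varepsilon\rho^{2-N}+\lambda),\qquad|v-\bar u|\le C(\varepsilon\rho^{4-N}+r^2+\lambda). \tag{4.6}$$
Indeed,
$$\Gamma|S_i|\le C\varepsilon\rho^{2-N},\qquad\Gamma(\rho^{2-N})\le C\rho^{4-N},\qquad\Gamma|w_r|\le Cr^2,$$
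and $v-\bar u=G_b(P_11_{\omega_1}+P_21_{\omega_2}-bw_r)$ for some $0\le b\le M$. This gives (4.6) with $\lambda(1+\|u\|_{L^\infty})$ in place of $\lambda$. Since $\varepsilon\rho^{4-N}\le1$, absorption gives $\|u\|_{L^\infty}\le C$, and the claim follows. In particular, $u\to\bar u$ boundedly and a.e. as $r\to0$.

From now on, we omit the index of sequences.

**Lemma 4.5.** *Consider a sequence of Nash equilibria for (4.4), with $r\to0$ and $t\to\bar t$. Along a subsequence, $v(r\,\cdot)$ converges locally uniformly to a stable solution $V$ of $(P_{\bar t})$, and $r^4S_1(r\,\cdot)$ converges weakly-$*$ to the corresponding $\sigma$.*

*Proof.* Put $V_r(y)=v(ry)$ and $Q_r(y)=r^2P_1(ry)$. On every ball, these functions are bounded by (4.6), and
$$-\Delta V_r=Q_r1_{\omega_1}(ry)+O(r^2),\qquad-\Delta Q_r=r^4S_1(ry)+O(r^2).$$
Hence a subsequence converges locally uniformly to some $(V,Q)$. By (4.3), we have $r^4S_1(r\,\cdot)\rightharpoonup\sigma=\theta_{\bar t}+\alpha F(\cdot,V)$. Therefore $-\Delta Q=\sigma$ and $-\Delta V=Q1_\Pi$. By (4.6), $Q$ and $V-c$ tend to zero at infinity. Liouville's Theorem gives $Q=\Gamma\sigma$ and $V=c+K\sigma$.

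To prove stability, take $g\in C_c^\infty(\Pi)$. For small $r$, the function $g_r=r^{-2}g(x/r)$ is supported in $\omega_1$. The control-to-state map is of class $C^2$ on $L^\infty$, and $f_1$ minimizes $J_1(\cdot,f_2)$. Thus
$$\|g_r\|^2+\lambda\int_{\mathcal O_1}z^2+\int_\Omega\phi''(u)(\psi_r+P_1)z^2\ge0,\qquad z=G_{\phi'(u)}g_r. \tag{4.7}$$
We have $|z(ry)|\le C(1+|y|)^{2-N}$. The previous compactness argument shows that $z(r\,\cdot)\to Tg$ locally uniformly. Also, $\int(\lambda+|P_1|)z^2\le Cr^{N-2}$. Dividing (4.7) by $r^{N-4}$ and using (4.3), we obtain (4.2). ∎

### 4.3. The reaction of the second player

**Lemma 4.6.** *Let $f^0$ and $f^1$ be two sequences of Nash equilibria for the same data (4.4), with $r\to0$ and $t\to\bar t$. Assume that they converge in the sense of Lemma 4.5, with limits $V^0$ and $V^1$. Then $V^0=V^1$.*

*Proof.* By Proposition 4.4, it suffices to show that $m:=\int(\sigma^1-\sigma^0)$ vanishes. We write $\delta u=u^1-u^0$, and similarly for the other quantities. We use the norm
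$$\|h\|_*=\|h\|_{L^1(\Omega)}+\big\||x|^Nh\big\|_{L^\infty(\Omega)}.$$
Since $0\notin\overline\omega_2$, it controls the norm of $L^\infty(\omega_2)$. Splitting the Newtonian integral at $|x-y|=|x|/2$ gives $|G_bh(x)|\le C\|h\|_*|x|^{2-N}$. Thus $G_b$ is bounded for $\|\cdot\|_*$, uniformly in $b$.

Let $G=G_{\phi'(\bar u)}$. Suppose that $0\le b_n\le M$ and $b_n\to\phi'(\bar u)$ a.e., and that $h_n$ is bounded in $L^1$ and converges weakly-$*$ to a measure $h$ on $\overline\Omega$. Then
$$G_{b_n}h_n\to Gh\quad\text{in }L^1(\Omega). \tag{4.8}$$
Indeed, the left-hand side is precompact in $L^1$, and $G_{b_n}\xi\to G\xi$ uniformly for every bounded $\xi$. We denote by $E>0$ the Green function of $G$ with pole at 0.

**Step 1: the change in the first adjoint state.** From (4.5),
$$\delta u=G_b(\delta P_11_{\omega_1}+\delta P_21_{\omega_2}),\qquad\delta P_i=G_{\phi'(u^1)}(\delta S_i+R_i),$$
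where $b$ is given by (2.2) and
$$R_i=-\lambda\,\delta u\,1_{\mathcal O_i}-\big(\phi'(u^1)-\phi'(u^0)\big)P_i^0.$$
We have $\|\delta S_i\|_*\le C\varepsilon$. By (4.6),
$$|R_i|\le C(\lambda+\varepsilon|x|^{2-N})|\delta u|.$$
Furthermore, $\big\||x|^{2-N}\delta u\big\|_*\to0$. The integral part tends to zero by dominated convergence, and $|x|^2|\delta u|\le C(r^2+\lambda)$. Hence $\|R_i\|_*\le C\lambda\|\delta u\|_*+o(\varepsilon)$. Absorption gives
$$\|\delta u\|_*+\|\delta P_i\|_*\le C\varepsilon,\qquad\|R_i\|_*=o(\varepsilon).$$
By Lemma 4.5, $\varepsilon^{-1}\delta S_1$ converges to $m$ times the Dirac mass at 0. Therefore, by (4.8),
$$\varepsilon^{-1}\delta P_1\to mE\quad\text{in }L^1(\Omega). \tag{4.9}$$

**Step 2: the change in the second control.** Note that $\delta f_2=\delta P_2|_{\omega_2}$. If $\kappa=1$, then $\delta S_2=-\delta S_1$, so that $\varepsilon^{-1}\delta P_2\to-mE$ in $L^1$.

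If $\kappa=0$, then $S_2=0$ and $P_2^k=\lambda G_{\phi'(u^k)}\big((\bar u-u^k)1_{\mathcal O_2}\big)$. Thus $\|P_2^k\|_{L^\infty}=o(\lambda)$, and
$$\|R_2+\lambda\,\delta u\,1_{\mathcal O_2}\|_*=o(\lambda\varepsilon),\qquad\|\delta P_2\|_*\le C\lambda\varepsilon.$$
From (4.8) and (4.9), we deduce successively that
$$\varepsilon^{-1}\delta u\to m\,G(E1_{\omega_1}),\qquad(\lambda\varepsilon)^{-1}\delta P_2\to-m\,G\big(1_{\mathcal O_2}G(E1_{\omega_1})\big)\qquad\text{in }L^1.$$

In both cases, there is a function $\tilde E>0$ such that
$$(\lambda^{1-\kappa}\varepsilon)^{-1}\delta f_2\to-m\tilde E\quad\text{in }L^1(\omega_2), \tag{4.10}$$
and the left-hand side is bounded in $L^\infty(\omega_2)$.

**Step 3: the optimality of the first player.** By assumption,
$$J_1(f_1^1,f_2^1)\le J_1(f_1^0,f_2^1),\qquad J_1(f_1^0,f_2^0)\le J_1(f_1^1,f_2^0).$$
Let $u^{k,s}$ and $q_1^{k,s}$ be the state and the first adjoint state associated with $(f_1^k,f_2^0+s\,\delta f_2)$. Adding the two inequalities and using (2.3), we obtain
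$$\int_0^1\int_{\omega_2}\big(q_1^{1,s}-q_1^{0,s}\big)\,\delta f_2\,dx\,ds\ge0. \tag{4.11}$$
By (2.2), $\|u^{k,s}-u^k\|_{L^\infty}\le C\|\delta f_2\|_{L^\infty}\le C\varepsilon$. Subtracting the adjoint equations gives
$$q_1^{k,s}-q_1^k=-G_{\phi'(u^{k,s})}\Big(\lambda(u^{k,s}-u^k)1_{\mathcal O_1}+\big(\phi'(u^{k,s})-\phi'(u^k)\big)q_1^k\Big).$$
Since $\|q_1^k\|_*\le C(\varepsilon+\lambda)$, we find $\|q_1^{k,s}-q_1^k\|_*=o(\varepsilon)$, uniformly in $s$. Moreover, $q_1^1-q_1^0=\delta P_1$.

We now divide (4.11) by $\lambda^{1-\kappa}\varepsilon^2$ and use (4.9) and (4.10). This yields
$$-m^2\int_{\omega_2}E\tilde E\ge0.$$
Hence $m=0$. ∎

### 4.4. Proof of Theorem 4.1

We first prove that, for every sufficiently small $r$, there exists $t\in[-t_0,t_0]$ such that the data (4.4) admit no Nash equilibrium.

Suppose, on the contrary, that along a sequence $r\to0$ an equilibrium exists for every $t\in[-t_0,t_0]$. For $f\in X$ with state $u$, set
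$$\ell_r(f)=\int\chi(y)\big(u(ry)-w_r(ry)-V_0(y)\big)\,dy.$$
For fixed $r$, this is a continuous function of $f$. Let $I_r^\pm$ be the set of $t\in[-t_0,t_0]$ for which some equilibrium satisfies $\pm\ell_r(f)\ge0$.

These two sets cover the interval, and they are closed by Lemma 2.1. By Lemma 4.5 and the first part of Proposition 4.4, $\pm t_0\in I_r^\pm$ for small $r$. Since the interval is connected, $I_r^+\cap I_r^-\ne\emptyset$. We thus obtain equilibria $f^0,f^1$ for the same data, with
$$\ell_r(f^0)\le0\le\ell_r(f^1).$$
Along a subsequence, they converge to stable solutions $V^0,V^1$ of one problem $(P_{\bar t})$, with $\ell(V^0)\le0\le\ell(V^1)$. Lemma 4.6 gives $V^0=V^1$, whence $\ell(V^0)=0$. This contradicts the second part of Proposition 4.4.

For part 2 of the theorem, let $\mathcal N_\lambda\subset Y$ be the set of targets with no Nash equilibrium. By Lemma 2.1, it is open for $\lambda\le\lambda_0$. We have just shown that every bounded pair $d$ satisfies
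$$\operatorname{dist}(d,\mathcal N_\lambda)\le C\lambda\quad\text{for all sufficiently small }\lambda.$$
Bounded pairs are dense in $Y$. Therefore $\bigcup_{n\ge k}\mathcal N_{\lambda_n}$ is open and dense for every large $k$. By Baire's Theorem, the intersection of these sets is a dense $G_\delta$.

For part 1, we have $\kappa=0$, so (4.4) leaves the second target unchanged. The same argument applies in $L^p(\mathcal O_1)$. ∎

## 5. Conclusions and open questions

Under (1.2), expensive controls do not always guarantee a Nash equilibrium. The relevant quantities are the ratio $N/p$ and the position of each observation region relative to the corresponding control region. The obstruction requires unbounded targets: for bounded ones, Theorem 3.1 applies in every dimension and every geometry, by taking $p$ large.

Some questions remain open.

- Theorem 4.1 gives nonexistence along a sequence of weights. We do not know whether a single pair of targets can exclude equilibria for all small $\lambda$.
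- Our results do not classify all geometries. For instance, when $\mathcal O_i=\omega_i\Subset\Omega$, the property in the table of Section 1 holds for $N\le6p$ and, for non-affine $\phi$, fails for $N>8p$. The intermediate range is undecided.
- It would be interesting to determine the critical dimensions for the parabolic problems in [2], and to see whether they also depend on the geometry.
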